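# When Spectral Normalizations Give the Same Discriminators: Equivalence and Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral normalization (SN) of a convolutional layer can use the norm of a reshaped kernel (SN_w), the average over two reshapings (BSN), or the operator norm of the convolution (SN_Conv). These differ by a constant factor on a single kernel, so the known comparisons between the resulting networks degrade exponentially with depth. In this work, we ask which normalizations really give different discriminators.

For stride-one (leaky) ReLU networks, we show that every SN_w network of depth $L$ is *exactly* a BSN network of depth $L+O(\sqrt L)$, and conversely. The same holds for the other standard reshapings and for the tensor spectral norm. More generally, we classify a broad family of normalizations: two are equivalent at large depth if and only if they allow the same gain on exponential inputs. It follows that no scaling makes SN_Conv equivalent to SN_w uniformly in the image size, although one scaling does so at each fixed image size.

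## 1 Introduction

Spectral normalization (Miyato et al., 2018) stabilizes GANs by dividing each discriminator layer by a norm. For convolutions there is a choice of norm, and Lin, Sekar and Fanti (2020) showed that it matters in training. They observed that SN_Conv behaves like SN_w after its weights are multiplied by a suitable scale. They also proposed bidirectional spectral normalization (BSN), which often gives better samples than SN_w. Their explanations rest on gradient bounds and on the variance of the weights.

A more basic question comes first: *do these normalizations allow different functions?* They certainly allow different weights. A $3\times3$ kernel can have norm $1$ for SN_w and norm $2$ for BSN, so renormalizing $L$ such layers shrinks the network by $2^L$. But a function has many implementations, and another one may avoid this loss.

We make three contributions.

*(1) A classification of normalizations (§3).* We attach a gain function to each normalization. One normalization simulates another, with subexponential loss and sublinear extra depth, exactly when its gain is everywhere at least as large.

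*(2) Equivalence of SN_w and BSN (§4).* For normalizations based on reshaping, we remove the loss entirely. With $3\times 3$ kernels, the price is about $1.35\sqrt L$ extra layers and a factor $O(L)$ in width, for all image sizes at once. Some extra depth is necessary.

*(3) Separation of SN_w and SN_Conv (§5).* With $3\times3$ kernels, SN_Conv at any scale strictly between $1$ and $3$ is incomparable with SN_w. At a fixed image size, scale $3$ is equivalent to SN_w up to a bounded number of layers.

## 2 Background and Preliminaries

Fix a spatial dimension $d\ge1$ and a kernel size $k=2r+1\ge3$, and let $K=\{-r,\dots,r\}^d$. A *kernel* is a family $w=(w_a)_{a\in K}$ of $c_{out}\times c_{in}$ matrices, called taps. A *filter* is a kernel with $c_{out}=c_{in}=1$. Kernels act on signals $x:\mathbb Z^d\to\mathbb R^{c_{in}}$ by
$$(l_wx)(p)=\sum_{a\in K}w_a\,x(p+a).$$
Periodic signals model images with circular padding. Matrix norms are spectral norms unless marked otherwise. The transfer function of $w$ is $w(z)=\sum_a w_az^a$, where we always write $z=e^{\lambda+i\theta}$ with $\lambda,\theta\in\mathbb R^d$.

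We study the convolutional part of a discriminator,
$$F=l_{w^L}\circ\phi\circ l_{w^{L-1}}\circ\cdots\circ\phi\circ l_{w^1},\tag{1}$$
where $\phi(t)=\max(t,\tau t)$ acts entrywise and $0\le\tau<1$. As in Lin et al., there are no biases. The *width* is the largest number of channels. If $F$ is reproduced exactly, then so is any discriminator built on it, together with the gradient it passes to the generator.

**Normalizers.** A *normalizer* is a function $\nu\ge0$ on complex kernels of all shapes with the following properties.

- **(N1)** $\nu(UwV)\le\|U\|\,\nu(w)\,\|V\|$ for matrices $U,V$ acting on channels.
- **(N2)** $\nu(\operatorname{diag}(b^1,\dots,b^n))=\max_i\nu(b^i)$ for filters $b^i$.
- **(N3)** On filters, $\nu$ is a norm that is invariant under conjugation and under the modulations $b_a\mapsto e^{ia\cdot\theta}b_a$.

The two reshapings used by Lin et al. give the normalizers
$$\nu_{\rm w}(w)=\Big\|\sum_a w_aw_a^*\Big\|^{1/2},\qquad \nu_{\rm t}(w)=\Big\|\sum_a w_a^*w_a\Big\|^{1/2}.$$
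SN_w uses $\nu_{\rm w}$, BSN uses $\nu_{\rm BSN}=(\nu_{\rm w}+\nu_{\rm t})/2$, and SN_Conv uses $\nu_{\rm Conv}(w)=\max_\theta\|w(e^{i\theta})\|$. All three are normalizers. So are the four reshapings of Singla and Feizi (2021), their minimum, and the complex tensor spectral norm of Grishina et al. (2024). Maxima and positive multiples of normalizers are again normalizers.

**Function classes.** Let $\mathcal N_\nu(L)$ be the set of maps (1), of any width, with real kernels satisfying $\nu(w^i)\le1$. Positive scalars can be moved between layers (Lin et al., Prop. 2). Hence $\prod_i\nu(w^i)\le t$ implies $F\in t\,\mathcal N_\nu(L)$, and normalization with scale $s$ gives the class $s^L\mathcal N_\nu(L)$.

The best layerwise comparison of SN_w with BSN gives only
$$\mathcal N_{\rm w}(L)\subset\Big(\frac{1+k^{d/2}}2\Big)^L\mathcal N_{\rm BSN}(L).$$
This leaves two questions. Is the exponential factor real? And can a scale turn SN_Conv into SN_w?

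## 3 What a Normalization Controls

**The gain.** Define the *gain* of $\nu$, and the norm associated with a positive function $g$, by
$$g_\nu(\lambda)=\max\{|b(e^\lambda)|: b\text{ a filter},\ \nu(b)\le1\},\qquad \|w\|_g=\sup_z\frac{\|w(z)\|}{g(\lambda)}.$$
Applying (N1) with unit vectors and then (N3) gives
$$\|w\|_{g_\nu}\le\nu(w).\tag{2}$$
The gain is defined using one channel, but it determines the worst-case growth of input gradients at every width.

**Proposition 1** (Gradient growth). *Let $\|x\|_\lambda^2=\sum_pe^{-2\lambda\cdot p}\|x(p)\|^2$. The largest Lipschitz constant in this norm of a map in $\mathcal N_\nu(L)$ is $g_\nu(\lambda)^L$.*

*(Proof in App. A.)* The value at $\lambda=0$ governs the usual Lipschitz constant. Other values govern how strongly a pixel can influence distant pixels.

**Lifting a layer.** We next show that the slack in (2) can be recovered. A *window* is a finite set $W\subset\mathbb Z^d$ containing $0$, with weights $\alpha_j>0$. It stores shifted copies of a signal in extra channels:
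$$(Ex)(p)=\big(\alpha_j\,x(p+j)\big)_{j\in W}.$$
Since the weights are positive, $\phi\circ E=E\circ\phi$. A real kernel $B$ supported on $K$ is a *lift* of $w$ if $l_BE=E\,l_w$. Lifting every layer therefore runs the original network on the copies.

**Theorem 1** (Optimal lifts). *For every normalizer $\nu$ and every $\varepsilon>0$, there is a window through which every real kernel $w$, of any shape, has a lift $B$ with*
$$\nu(B)\le(1+\varepsilon)\,\|w\|_{g_\nu}.$$
*The lift depends linearly on $w$. Conversely, every lift through any window has $\nu(B)\ge\|w\|_{g_\nu}$.*

*(Proof in App. C.)* After copying, a feature is available at several neighboring pixels. The lift spreads its reading of that feature across those pixels in the way that is cheapest for $\nu$.

**Theorem 2** (Classification). *For normalizers $\nu,\nu'$, the following are equivalent.*

1. *$g_\nu\le g_{\nu'}$ on $\mathbb R^d$.*
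2. *For each $\varepsilon>0$ there are constants $C,M$ such that, for all $L$,*
$$\mathcal N_\nu(L)\subset C(1+\varepsilon)^L\,\mathcal N_{\nu'}(L+M),$$
*with the width multiplied by at most $C$.*
3. *$\mathcal N_\nu(L)\subset e^{o(L)}\mathcal N_{\nu'}(L+o(L))$ as $L\to\infty$.*

*(Proof in App. D.)* Thus, at large depth, it does not matter how a normalizer treats interactions between channels.

## 4 SN_w and BSN

Let $g_E(\lambda)=(\sum_{a\in K}e^{2a\cdot\lambda})^{1/2}$. Say that $\nu$ is of *reshaping type* if
$$\|b\|_{g_E}\le\nu(b)\le\|b\|_2\quad\text{for all filters }b.$$
In that case $g_\nu=g_E$. The normalizers $\nu_{\rm w},\nu_{\rm t},\nu_{\rm BSN}$ are of reshaping type, since they equal $\|b\|_2$ on filters. So are those of Singla and Feizi and of Grishina et al. On filters they lie between the tensor spectral norm and $\|b\|_2$, and $(z^a)_{a\in K}$ is a rank-one tensor of Euclidean norm $g_E(\lambda)$.

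**Theorem 3** (Exact simulation). *There is a constant $C=C(d,k)$ such that, for all $\nu,\nu'$ of reshaping type and all $L\ge1$,*
$$\mathcal N_\nu(L)\subset\mathcal N_{\nu'}(L+M),\qquad M=\Big\lceil\sqrt{2L/\ln k}+C\ln(L+1)\Big\rceil.$$
*The width is multiplied by at most $2(2rM)^d$.*

*(Proof in App. E.)* The $M$ extra layers build a window through which each lift loses a factor of at most $(1-d/M)^{-1}$. They also amplify the signal by nearly $k^{dM/2}$, which pays for all $L$ losses.

Theorem 2 gives a related statement for the scaled variants SSN and BSSN of Lin et al. Either one at scale $s$ is contained in the other at any scale $s'>s$, for large $L$, with a constant number of extra layers and a constant factor in width.

**How much overhead is needed.** The rate $1/M$ is optimal for lifts, and no method can avoid extra depth altogether.

**Proposition 2** (Lower bounds).

1. *There is a kernel with $\nu_{\rm w}(w)=1$ such that every lift $B$ through a window in $\{|j|_\infty<Mr\}$ has $\nu_{\rm BSN}(B)\ge\frac12+\frac12(1+1/M)^{d/2}$.*
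2. *If $\mathcal N_{\rm w}(L)\subset\mathcal N_{\rm BSN}(L+M)$ with $M\ge 0$, then $M\ge\frac14\log_kL-O(1)$.*

*(Proof in App. F.)* Part 2 reflects a real difference. The response to a single pixel can have norm $k^{dL/2}$ under SN_w, but it is $O(L^{-d/8}k^{dL/2})$ under BSN.

## 5 SN_w and SN_Conv

The gain of SN_Conv is $e^{r|\lambda|_1}$: the maximum principle gives the upper bound, and a corner tap attains it. The ratio $g_E(\lambda)/e^{r|\lambda|_1}$ takes every value in $(1,k^{d/2}]$. By Theorem 2, no scale makes SN_Conv equivalent to SN_w.

**Separation for scalar outputs.** A *discriminator on $F$* is a map $D(x)=\sum_p\langle h(p),F(x)(p)\rangle$, with $h$ finitely supported and $\|h\|_2\le1$.

**Proposition 3** (No scale matches). *Let $\nu$ be of reshaping type.*

1. *If $s<k^{d/2}$, there are discriminators on $\mathcal N_\nu(L)$ that, for large $L$, are not discriminators on $e^{o(L)}s^L\mathcal N_{\rm Conv}(L+o(L))$.*
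2. *If $s>1$, there are discriminators on $s^L\mathcal N_{\rm Conv}(L)$ that, for large $L$, are not discriminators on $e^{o(L)}\mathcal N_\nu(L+o(L))$.*

*(Proof in App. G.)* SN_w amplifies local averages strongly, but it cannot amplify information that travels at full speed. SN_Conv at scale $s$ can amplify both by $s$ per layer.

**Fixed image size.** The second example needs images that grow with the depth. This is unavoidable.

**Proposition 4** (Matching scale). *Let $\nu$ be of reshaping type. There is an integer $C=C(d,k)$ such that, as maps on $N$-periodic signals and for all $L$,*
$$\mathcal N_\nu(L)\subset k^{dL/2}\mathcal N_{\rm Conv}(L)\subset\mathcal N_\nu(L+CN).$$

*(Proof in App. H.)* So the picture of Lin et al., in which the two normalizations differ by a scale, becomes correct when the depth is much larger than the side of the image. The scale is then $k^{d/2}$.

## 6 Discussion

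**Scope.** These results concern representable functions. They do not compare training at a fixed width, so they are consistent with the gains from BSN measured by Lin et al. They apply to each stride-one stage of an architecture. Strided layers and the boundary effects of zero padding are not covered.

**Related work.** The closest results compare norms of a single kernel (Tsuzuku et al., 2018; Singla and Feizi, 2021; Grishina et al., 2024). Applied to a network, they lose a factor exponential in $L$. SN_Conv is due to Gouk et al. (2021) and Farnia et al. (2019), and its Fourier formula appears in Sedghi et al. (2019). Kligvasser and Michaeli (2021) also attribute the success of SN_w to its larger effective scale. Jagadeesan et al. (2022) study the function-space cost of Euclidean weight norms in linear convolutional networks. Goujon (2026) proves that spectrally constrained fully connected ReLU networks approximate all 1-Lipschitz maps, without control of size. Our simulations are exact, and their size is controlled.

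The proof borrows several ideas. (N1) and (N2) weaken the operator space axioms of Ruan (1988). The lifts are built from Toeplitz operators in the sense of Berezin (1975). Passing to high degree so that a pointwise bound becomes an operator bound underlies Quillen (1968) and the hierarchy of Doherty et al. (2004). The bound $1-d/M$ in Lemma 2 is a torus-invariant form of the $L^2$ division estimate of Skoda (1972), which we prove with the inequality of Brascamp and Lieb (1976). These tools apply to nonlinear networks because torus invariance makes the windows positive and diagonal, so that they commute with ReLU.

**Future directions.** We have not determined the optimal extra depth for simulating SN_w by BSN. It lies between orders $\log L$ and $\sqrt L$. It would also be useful to know how much extra width is necessary, and whether lifted parametrizations help training.

## A Proof of Proposition 1

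Substitute $x(p)=e^{\lambda\cdot p}y(p)$ and use Plancherel's theorem. The norm of $l_w$ for $\|\cdot\|_\lambda$ is then $\max_\theta\|w(e^{\lambda+i\theta})\|$, which is at most $\nu(w)g_\nu(\lambda)$ by (2). The activation is 1-Lipschitz, so the upper bound follows.

For the lower bound, choose a filter $b$ with $\nu(b)\le1$ and $b(e^\lambda)=g_\nu(\lambda)$. By (N3) we may replace it by its real part. Use $b$ in every layer, and let $x(p)=e^{\lambda\cdot p}$ for $|p|_\infty\le R$ and $x(p)=0$ otherwise. Then $F(0)=0$, and $F(x)(p)=g_\nu(\lambda)^Lx(p)$ for $|p|_\infty\le R-Lr$. Let $R\to\infty$. ∎

## B Construction of the Lifts

Fix a normalizer $\nu$. The construction takes two inputs:

- a continuous function $G>0$ on $\mathbb R^d$ such that $\log G-r|\lambda|_1$ is bounded;
- a bounded continuous map $\pi:\mathbb R^d\to\mathbb R^K$ with $\sum_a\pi_a=1$ and
$$\gamma:=\sup_\lambda\, G(\lambda)\,\nu\big((\pi_a(\lambda)e^{-a\cdot\lambda})_{a\in K}\big)<\infty .$$

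For integers $M\ge1$, put
$$Z_M(j)=\int_{\mathbb R^d}e^{2j\cdot\lambda}G^{-2M}\,d\lambda,\qquad W_M=\{j\in\mathbb Z^d:|j|_\infty<Mr\}.$$
Then $Z_M(j)<\infty$ exactly for $j\in W_M$, and $W_M+K=W_{M+1}$. Let $E_M$ be the window on $W_M$ with weights $Z_M(j)^{-1/2}$.

For $n\in W_{M+1}$ and $a\in K$, define
$$\bar\pi_a(n)=\frac1{Z_M(n-a)}\int\pi_a\,e^{2(n-a)\cdot\lambda}G^{-2M}\,d\lambda$$
if $n-a\in W_M$, and $\bar\pi_a(n)=0$ otherwise. Let $\rho_n=\sum_a\bar\pi_a(n)$.

A kernel acting on the window index is applied to multichannel signals by tensoring with an identity matrix $I$. All bounds below hold for every size of $I$.

**Lemma 1.** *Suppose $\rho=\min_n\rho_n>0$. Then there is a real kernel $v$ with $l_vE_M=E_{M+1}$ and $\nu(v\otimes I)\le\gamma/\rho$. Moreover, every real kernel $w$ has a lift $B$ through $E_M$, linear in $w$, with $\nu(B)\le(\gamma/\rho)\|w\|_G$.*

*Proof.* Integrals over $z$ use the measure $d\lambda\,d\theta/(2\pi)^d$ on $\mathbb R^d\times[0,2\pi)^d$. Let $f_M(z)$ be the column vector with entries
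$$f_{M,j}(z)=z^jG(\lambda)^{-M}Z_M(j)^{-1/2},\qquad j\in W_M.$$
These functions are orthonormal, so $\int f_Mf_M^*=I$.

*Enlarging the window.* The filter $\beta^z_a=G(\lambda)\pi_a(\lambda)z^{-a}$ has $\nu(\beta^z)\le\gamma$ by (N3). Define a kernel by
$$S_a=\int f_{M+1}(z)\,\beta_a^z\,f_M(z)^*.$$
Integration in $\theta$ shows that $S_a[n,j]=0$ unless $n=j+a$. In that case,
$$S_a[n,j]=\bar\pi_a(n)\sqrt{Z_M(j)/Z_{M+1}(n)}.$$
So $S$ is real and $(l_SE_Mx)(p)_n=\rho_n\,(E_{M+1}x)(p)_n$.

The integral of an integrable function with values in a finite-dimensional space is a nonnegative combination of finitely many of its values (Richter, 1957). Apply this to the triple
$$\big(f_{M+1}\beta^zf_M^*,\ f_{M+1}f_{M+1}^*,\ f_Mf_M^*\big),$$
obtaining points $z_i$ and weights $t_i\ge0$. Let $U$ and $V$ have columns $\sqrt{t_i}f_{M+1}(z_i)$ and $\sqrt{t_i}f_M(z_i)$. Then
$$S=U\operatorname{diag}(\beta^{z_i})V^*,\qquad UU^*=I,\qquad VV^*=I.$$
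By (N1) and (N2), $\nu(S\otimes I)\le\gamma$. Take $v=\operatorname{diag}(\rho_n)^{-1}S$.

*Applying the kernel inside the window.* For $j\in W_M$ and $n\in W_{M+1}$, define the block
$$T[j,n]=\int f_{M,j}\,\frac{w(z)}{G(\lambda)}\,\overline{f_{M+1,n}}=w_{n-j}\sqrt{Z_{M+1}(n)/Z_M(j)},$$
where $w_a=0$ for $a\notin K$. The first expression shows that $T$ is a compression of multiplication by $w/G$ between orthonormal systems, so $\|T\|\le\|w\|_G$. The second shows that $TE_{M+1}=E_Ml_w$, with $T$ acting at each pixel. Hence $B=T(v\otimes I)$ is a lift, and (N1) gives the bound. ∎

It remains to show that $\rho_n$ is close to $1$, including at the edge of the window. Put
$$\Lambda_0=2\log g_E,\qquad H=\nabla^2\Lambda_0,\qquad\omega_a=e^{2a\cdot\lambda-\Lambda_0}.$$
Thus $\omega(\lambda)$ is a probability distribution on $K$. Its covariance is $H/4$, which is positive definite.

**Lemma 2.** *Suppose that $\Lambda=2\log G$ and $\pi$ are smooth, that $\nabla^2\Lambda\succeq\delta H$ with $\delta>0$, and that*
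$$\sup_\lambda\sum_a\frac{\pi_a^2}{\omega_a}<\infty,\qquad A:=\sup_\lambda\sum_a\frac{\nabla\pi_a^{\rm T}H^{-1}\nabla\pi_a}{\omega_a}<\infty.$$
*Then $|\rho_n-1|\le\sqrt{A/(\delta M)}$ for all $n\in W_{M+1}$. In the special case $G=g_E$, $\pi=\omega$, we have $\rho_n\ge1-d/M$.*

*Proof.* We use Theorem 4.1 of Brascamp and Lieb (1976). If $V$ is $C^2$ with positive definite Hessian, $e^{-V}$ is integrable, and $f$ is bounded and $C^1$ with mean $\bar f$ under $e^{-V}$, then
$$\int(f-\bar f)^2e^{-V}\le\int\nabla f^{\rm T}(\nabla^2V)^{-1}\nabla f\;e^{-V}.$$

Fix $n$, and let $Q$ be the probability measure with density proportional to $e^{2n\cdot\lambda-M\Lambda-\Lambda_0}$. Then $dQ/\omega_a$ has density proportional to $e^{2(n-a)\cdot\lambda-M\Lambda}$. For $\eta>0$, apply the inequality to $f=\pi_a$ and the finite measure $d\sigma_\eta=e^{-\eta|\lambda|^2}dQ/\omega_a$. Its potential has Hessian at least $\delta MH$. Writing $c_\eta$ for the mean of $\pi_a$ under $\sigma_\eta$, we get
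$$\int(\pi_a-c_\eta)^2\,d\sigma_\eta\le\frac1{\delta M}\,\mathbb E_Q\frac{\nabla\pi_a^{\rm T}H^{-1}\nabla\pi_a}{\omega_a}.$$

Let $\eta\downarrow0$. If $n-a\in W_M$, then $c_\eta\to\bar\pi_a(n)$ by dominated convergence. Otherwise $\sigma_\eta(\mathbb R^d)\to\infty$, and
$$c_\eta^2\le\mathbb E_Q[\pi_a^2/\omega_a]\big/\sigma_\eta(\mathbb R^d)\to0,$$
so again $c_\eta\to\bar\pi_a(n)$. Fatou's lemma and summation over $a$ give
$$\mathbb E_Q\sum_a\frac{(\pi_a-\bar\pi_a(n))^2}{\omega_a}\le\frac A{\delta M}.\tag{3}$$
Since $1-\rho_n=\sum_a(\pi_a-\bar\pi_a(n))$ and $\sum_a\omega_a=1$, the first claim follows by Cauchy–Schwarz.

In the special case, $\delta=1$ and $\nabla\omega_a=2\omega_a(a-\sum_b b\,\omega_b)$. So $\sum_a\nabla\omega_a\nabla\omega_a^{\rm T}/\omega_a=H$, and $A=d$. Each $\bar\pi_a(n)$ is either zero or the mean of $\omega_a$ under $dQ/\omega_a$. In both cases,
$$\bar\pi_a(n)\,\mathbb E_Q\frac{\omega_a-\bar\pi_a(n)}{\omega_a}=0.$$
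The left side of (3) therefore equals $\mathbb E_Q\sum_a(\omega_a-\bar\pi_a(n))=1-\rho_n$. ∎

The last lemma assembles a network. Here the windows are arbitrary.

**Lemma 3.** *Let $E_0=\mathrm{id},E_1,\dots,E_M$ be windows, where $M\ge1$. Suppose that real kernels $v^m$ satisfy $l_{v^m}E_{m-1}=E_m$ and $\nu(v^m\otimes I)\le\kappa_m$. Let $\alpha_0$ be the weight of $E_M$ at $0$, and let $B^i$ be lifts through $E_M$ of the kernels in (1). Then*
$$F\in\frac2{\alpha_0}\prod_{m=1}^M\kappa_m\prod_{i=1}^L\nu(B^i)\cdot\mathcal N_\nu(L+M).$$
*The width is multiplied by at most twice the size of the largest window.*

*Proof.* Absorb $x\mapsto(x,-x)$ into $v^1$, at a cost of $\sqrt2$. After the layers $v^1,\dots,v^M$ and their activations, the signal is $E_M(\phi^M(x),\phi^M(-x))$, where $\phi^M$ is the $M$-fold iterate. We have
$$\phi^M(t)-\phi^M(-t)=(1+\tau^M)t.$$
So a channel matrix of norm at most $\sqrt2$, absorbed into $B^1$, recovers $E_Mx$. The lifted layers then produce $E_MF(x)$. Finally, absorb into $B^L$ the matrix that selects copy $0$ and divides by $\alpha_0$. ∎

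Kernels $v^m$ exist whenever each window is contained in the previous one plus $K$: read each new copy from one old copy and rescale it. For a crude bound on their cost, factor any kernel $v$ as the block row $(v_a)_a$, times a diagonal kernel of single-tap filters $\delta_a$, times a block column of identities. This gives
$$\nu(v\otimes I)\le|K|\,\max_a\nu(\delta_a)\,\max_a\|v_a\|.\tag{4}$$

## C Proof of Theorem 1

**Lower bound.** Apply $l_BE=El_w$ to the complex signal $x(p)=z^p\xi$. With $e(z)=(\alpha_jz^j)_{j\in W}$, we obtain
$$B(z)\,(e(z)\otimes\xi)=e(z)\otimes w(z)\xi.$$
Thus $\|B(z)\|\ge\|w(z)\|$ for every $z$, and (2) gives the claim.

**Choice of $G$.** Fix $\delta\in(0,1)$. By the three-lines theorem, $\log\max_\theta|b(e^{\lambda+i\theta})|$ is convex in $\lambda$ for each nonzero filter $b$. By (N3), $\log g_\nu$ is a supremum of such functions, so it is convex. Equivalence of norms on $\mathbb C^K$ shows that $\log g_\nu-r|\lambda|_1$ is bounded. Together these facts imply that $\log g_\nu$ is Lipschitz.

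Mollification therefore gives a smooth convex $\Lambda_1$ with $|\Lambda_1-2\log g_\nu|\le\delta$. Set
$$\Lambda=(1-\delta)\Lambda_1+\delta\Lambda_0,\qquad G=e^{\Lambda/2}.$$
Then $\nabla^2\Lambda\succeq\delta H$ and $|\log(G/g_\nu)|\le C_\nu\delta$, with $C_\nu$ independent of $\delta$.

**Choice of $\pi$.** Identify $X=[-\infty,\infty]^d$ with $[-1,1]^d$ through $\tanh$. The functions $u_a(\lambda)=e^{a\cdot\lambda-r|\lambda|_1}$ extend continuously to $X$, and $\max_au_a=1$. At $t\in X$, the support of $u(t)$ is the face
$$K_t=\{a\in K:\ a_i=\pm r\text{ whenever }t_i=\pm\infty\}.$$
Let $\nu^*(u)=\max\{|\sum_ab_au_a|:\nu(b)\le1\}$, so that $g_\nu(\lambda)=e^{r|\lambda|_1}\nu^*(u(\lambda))$.

For each $t$, choose a filter $b$ with $\sum_ab_au_a(t)=1$ and $\nu(b)\nu^*(u(t))=1$. We may take $b$ real and supported on $K_t$. Indeed, taking the real part and restricting to $K_t$ both preserve the pairing. Neither increases $\nu$, by (N3), because restriction to a face is an average of modulations multiplied by phases.

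Put $\pi^t_a=b_au_a(t)$. By continuity, $t$ has an open neighborhood on which
$$u_a\ge u_a(t)/2\quad(a\in K_t),\qquad\nu(\pi^t/u)\,\nu^*(u)\le1+\delta.$$
Here the quotient is entrywise and is taken to be zero outside $K_t$. Choose a finite subcover of $X$ and a smooth partition of unity $\chi_t$ subordinate to it, and set $\pi=\sum_t\chi_t\pi^t$. Then $\sum_a\pi_a=1$. The triangle inequality gives $\nu(\pi/u)\nu^*(u)\le1+\delta$, and hence
$$\gamma\le(1+\delta)e^{C_\nu\delta}.$$

We check the remaining hypotheses of Lemma 2, with constants that may depend on $\delta$.

- On the support of $\pi_a$, the quantity $\omega_a\ge u_a^2/|K|$ is bounded below.
- Since $\pi$ is smooth in the variables $\tanh\lambda_i$, we have $|\partial_i\pi_a|=O(e^{-2|\lambda_i|})$.
- Since $\omega$ is a product distribution, $H$ is diagonal. The two most likely values of $a_i$ have probabilities at least $1/k$ and $e^{-2|\lambda_i|}/k$, so $H_{ii}\ge4e^{-2|\lambda_i|}/k^2$.

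Both suprema in Lemma 2 are therefore finite.

**Conclusion.** For large $M$, Lemmas 1 and 2 give lifts with
$$\nu(B)\le\frac{(1+\delta)e^{2C_\nu\delta}}{1-\sqrt{A/(\delta M)}}\;\|w\|_{g_\nu}.$$
Choose $\delta$ small and then $M$ large. Neither choice depends on $w$. ∎

## D Proof of Theorem 2

Assume 1. By (2), every kernel with $\nu(w)\le1$ has $\|w\|_{g_{\nu'}}\le\|w\|_{g_\nu}\le1$. Theorem 1 provides one window through which all these kernels have lifts with $\nu'(B)\le1+\varepsilon$. By (4), this window can be built with a number of layers and a cost that depend only on $\nu'$ and $\varepsilon$. Lemma 3 gives 2.

Letting $\varepsilon\to0$ sufficiently slowly with $L$ shows that 2 implies 3.

Assume 3. Proposition 1 gives $g_\nu(\lambda)^L\le e^{o(L)}g_{\nu'}(\lambda)^{L+o(L)}$ for each $\lambda$. Taking $L$-th roots gives 1. ∎

## E Proof of Theorem 3

Apply App. B to $\nu'$, with $G=g_E$ and $\pi=\omega$. The filter $(\omega_ae^{-a\cdot\lambda})_a$ has Euclidean norm $1/g_E(\lambda)$, so $\gamma\le1$.

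Let $F\in\mathcal N_\nu(L)$ and $M\ge d+2$. By (2), $\|w^i\|_{g_E}\le1$. Lemmas 1 and 2 give lifts through $E_M$ with $\nu'(B^i)\le(1-d/M)^{-1}$.

Build $E_1,\dots,E_{d+1}$ using (4), at a cost depending only on $d$ and $k$. For $m\ge d+1$, Lemmas 1 and 2 pass from $E_m$ to $E_{m+1}$ at cost at most $m/(m-d)$. These costs multiply to
$$\prod_{m=d+1}^{M-1}\frac m{m-d}=\binom{M-1}d\le M^d.$$
Since $K$ is symmetric, the AM–GM inequality gives $g_E^2\ge k^d$. Hence
$$\alpha_0^{-2}=Z_M(0)\le k^{-d(M-1)}Z_1(0).$$
By Lemma 3, $F\in t\,\mathcal N_{\nu'}(L+M)$ with
$$t\le C_0\,M^d\,k^{-dM/2}\exp\Big(\frac{dL}{M-d}\Big),\qquad C_0=C_0(d,k).$$

Let $M_0=\sqrt{2L/\ln k}$ and $M=\lceil M_0+C\ln(L+1)\rceil$. For large $C$ we have $M\ge M_0+d+2$, so the exponential is at most $k^{dM_0/2}$. Therefore
$$t\le C_0M^d(L+1)^{-Cd(\ln k)/2}.$$
Since $M\le(C+3)(L+1)$, this is at most $1$ for all $L\ge1$ once $C$ is large enough. The width bound follows from $|W_M|\le(2rM)^d$. ∎

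## F Proof of Proposition 2

Both parts use the unfolding kernel $w_a=e_a\in\mathbb R^K$, which lists the neighbors of a pixel in separate channels. It has $\nu_{\rm w}(w)=\|w\|_{g_E}=1$.

**Part 1.** Let $B$ be a lift through $(W,\alpha)$. Extend $\alpha$ by zero and put $\beta(n)=\sum_{b\in K}\alpha_{n-b}^2$. The output channel $(j,a)\in W\times K$ must equal $\alpha_jx(p+j+a)$. Comparing coefficients gives
$$\sum_{b:\ j+a-b\in W}B_b[(j,a),\,j+a-b]\;\alpha_{j+a-b}=\alpha_j .$$
By Cauchy–Schwarz, the entries in this equation have sum of squares at least $\alpha_j^2/\beta(j+a)$. Summing over output channels,
$$\sum_b\|B_b\|_F^2\ge\sum_{j,a}\frac{\alpha_j^2}{\beta(j+a)}=|W+K|.$$
There are $|W|$ input channels, so $\nu_{\rm t}(B)^2\ge|W+K|/|W|$.

Now add $K$ to $W$ one coordinate at a time. Each nonempty line in the current direction has fewer than $2Mr$ points and gains at least $2r$. Thus $|W+K|/|W|\ge(1+1/M)^d$. Finally, $\nu_{\rm w}(B)\ge1$ by Theorem 1.

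**Part 2.** Let $\delta_0$ be the unit impulse. Stacking $L$ unfolding layers gives $F\in\mathcal N_{\rm w}(L)$ with $\|F(\delta_0)\|_2^2=k^{dL}$.

Let $F'$ be a BSN network of depth $L'$ with kernels $B^i$. By Proposition 1,
$$\|F'(\delta_0)\|_2^2\le k^{dL'}\prod_i\nu_{\rm w}(B^i)^2.\tag{5}$$
Freezing the activation slopes at this input gives a linear map $J$ with $F'(\delta_0)=J\delta_0$. The adjoint of a layer satisfies
$$\|(l_B^*y)(p)\|^2\le\nu_{\rm t}(B)^2\sum_a\|y(p-a)\|^2,$$
and the frozen slopes are contractions at each pixel. Let $P(j)$ count the sequences in $K^{L'}$ with sum $j$. Iteration gives
$$|(J^*y)(0)|^2\le\prod_i\nu_{\rm t}(B^i)^2\sum_jP(j)\|y(-j)\|^2.$$
The local central limit theorem for the uniform step on $K$ gives $\max_jP(j)\le Ck^{dL'}(L')^{-d/2}$. By duality,
$$\|F'(\delta_0)\|_2^2\le Ck^{dL'}(L')^{-d/2}\prod_i\nu_{\rm t}(B^i)^2.\tag{6}$$
Multiply (5) and (6), and use $\nu_{\rm w}\nu_{\rm t}\le\nu_{\rm BSN}^2\le1$. This yields
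$$\|F'(\delta_0)\|_2\le C^{1/4}k^{dL'/2}(L')^{-d/8}.$$
If $F'=F$ and $L'=L+M$, then $k^{dM/2}\ge C^{-1/4}L^{d/8}$, which is the claim. ∎

## G Proof of Proposition 3

**Part 1.** App. A with $\lambda=0$ gives $F\in\mathcal N_\nu(L)$ and a finitely supported $x\ne0$ with $\|F(x)\|_2\ge\frac12k^{dL/2}\|x\|_2$. With $h=F(x)/\|F(x)\|_2$, the discriminator has Lipschitz constant at least $\frac12k^{dL/2}$. Every competing discriminator has Lipschitz constant at most $e^{o(L)}s^L$.

**Part 2.** Let $L\ge3$, $\mathbf 1=(1,\dots,1)$ and $q=(L-1)r\mathbf 1$. Split the input into two channels, shift them in opposite directions for $L-1$ layers, and subtract them in layer $L-1$. Let layer $L$ be the identity. Splitting and subtracting each cost $\sqrt2$ in $\nu_{\rm Conv}$. So some discriminator on $s^L\mathcal N_{\rm Conv}(L)$ satisfies
$$D(x)=\tfrac12s^L\phi\big(x(q)-x(-q)\big)\quad\text{for }x\ge0.$$
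Its mixed difference
$$\Delta D=D(\delta_q+\delta_{-q})-D(\delta_q)-D(\delta_{-q})+D(0)$$
has absolute value $\frac12(1-\tau)s^L$.

Let $F'\in\mathcal N_\nu(L+M)$ with $M=o(L)$. The mixed difference $\Delta F'$ vanishes at a pixel $p$ unless its receptive field contains both $q$ and $-q$, which requires $|p|_\infty\le(M+1)r$. At such a pixel, Proposition 1 gives, for each fixed $\lambda=t\mathbf 1$,
$$\|\Delta F'(p)\|\le2\,g_E(\lambda)^{L+M}e^{\lambda\cdot(p-q)}\le\big(g_E(t\mathbf 1)e^{-drt}\big)^Le^{o(L)}.$$
As $t\to\infty$, the base tends to $1$. Fix $t$ so that it is less than $s$. There are only $e^{o(L)}$ such pixels, so no discriminator on $e^{o(L)}F'$ has the required mixed difference when $L$ is large. ∎

## H Proof of Proposition 4

By (2), $\nu_{\rm Conv}(w)\le g_E(0)\nu(w)=k^{d/2}\nu(w)$. This gives the first inclusion.

For the second, let $E$ be the window $\{0,\dots,N-1\}^d$ with unit weights. On $N$-periodic signals we have $(Ex)(p+a)=P_a(Ex)(p)$, where $P_a$ is a cyclic shift of the copies. So the kernel $v_a=k^{-d}P_a^{-1}$ satisfies $l_vE=E$. The discrete Fourier transform diagonalizes $v$ into filters of Euclidean norm $k^{-d/2}$, and hence $\nu(v\otimes I)\le k^{-d/2}$.

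Also $El_w=\tilde wE$, where $\tilde w$ is the block circulant matrix of $w$ and $\|\tilde w\|\le\nu_{\rm Conv}(w)$. Thus $B=\tilde w(v\otimes I)$ is a lift on periodic signals, with
$$\nu(B)\le k^{-d/2}\nu_{\rm Conv}(w).$$
Every layer of an SN_Conv network at scale $k^{d/2}$ therefore has a lift with $\nu(B)\le1$.

Build $E$ in $N$ layers through the unit-weight windows $\{0,\dots,m-1\}^d$. The taps are partial permutation matrices, so by (4) each layer costs at most $k^d$. Then add $2N+2$ layers equal to $v$, each costing at most $k^{-d/2}$. Lemma 3 holds verbatim on periodic signals, and its total factor is at most
$$2\,k^{dN}k^{-d(N+1)}<1.$$
The extra depth is $3N+2\le 5N$, and further layers $v$ make it exactly $5N$. ∎
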